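# Sharp regularization rates for the two membranes problem and the integral means spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semismooth Newton and path-following methods for two membranes in contact are based on a regularized problem with a parameter $\gamma$. We determine how fast its solution converges in $L^2$ as $\gamma\to\infty$, for loads in $L^p$, $1<p<\infty$, on a bounded convex planar domain. Suppose that the multiplier shift is bounded and that the union of the contact zone and the boundary has no arbitrarily small components. Then the supremum of the valid convergence orders is
$$\alpha(p)=\Big(1-\frac1p\Big)\Big(1+\frac s2\Big),\qquad 1+s+\mathcal B(-s)=\frac p{p-1},$$
where $\mathcal B$ is the universal integral means spectrum of bounded conformal maps. Sharpness is shown by an example with a connected contact zone. Together with recent bounds for $\mathcal B$, this gives $1/\sqrt2\le\alpha(2)<3/4$, and $\alpha(p)=5/4-1/p$ for $p\le4/3$. Without the geometric condition, the worst-case error for zero shift has exact order $\gamma^{-1+1/p}(\log\gamma)^{-1/p}$.

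**Keywords:** Elastic membranes; Obstacle problem; Moreau–Yosida regularization; Lower bound; Harmonic measure; Integral means spectrum

## 1 Introduction

The equilibrium of two membranes that cannot cross is described by a variational inequality [1]. Following Ito and Kunisch [2], Zhang, Yan and Ran [3] replace it by a regularized equation, apply a semismooth Newton method, and increase the parameter $\gamma$ by path-following. Their Theorem 3.1 gives convergence as $\gamma\to\infty$ for $L^2$ loads, without a rate, and their experiments measure the error in $L^2$. We ask for the best $L^2$ rate that can be added to this theorem.

For $L^2$ loads, the regularization error of an obstacle problem is $O(\gamma^{-1/2})$ in $H^1$ [4], while the constraint violation is $O(\gamma^{-1})$ in $L^2$; see [5, Remark 2.13]. For bounded data the error is $O(\gamma^{-1})$ in $L^\infty$, which is the basis of the finite element estimates in [6, 7]. Christof and Meyer [8] showed by one-dimensional examples that the Aubin–Nitsche doubling of the order fails for the finite element error. We do not know of an earlier determination of the $L^2$ regularization rate for unbounded loads.

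We show that the answer depends on the topology of the contact zone. In general, for $L^2$ loads, passing from $H^1$ to $L^2$ gains only a factor $(\log\gamma)^{-1/2}$. The obstruction is a family of small islands of contact. Our main result is that, once such islands are excluded, the order rises to at least $1/\sqrt2$, up to an arbitrarily small loss. The best exponent is given exactly by the universal integral means spectrum. For $L^{4/3}$ loads, the statement that this exponent is $1/2$ is equivalent to Brennan's conjecture, which was recently proved [9, 10].

The relation between integral means and moments of harmonic measure is due to Makarov and to Carleson and Makarov [11, 12]. Davies [13] used Hardy's inequality to obtain boundary layer estimates for linear problems on rough domains, and we borrow this idea in Sect. 6. The second moment of harmonic measure also occurs in a scaling law proposed for rough electrodes; see [14, Sect. 5.5]. Our contribution is the matching pair of upper and lower bounds for the nonlinear contact problem.

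Section 2 states the problem and the results. Section 3 derives a scalar equation for the error. Harmonic measure is estimated in Sect. 4, and the upper bounds are proved in Sect. 5. The examples are constructed in Sect. 6.

## 2 Problem setting and main results

Let $\Omega\subset\mathbb R^2\cong\mathbb C$ be a bounded convex domain with boundary $\Gamma$. Fix $\mu_1,\mu_2>0$ and $1<p<\infty$, and put $r=p/(p-1)$. We write $v^\pm=\max(0,\pm v)$, and $B_R(x)$ for an open disc. For $f_1,f_2\in L^p(\Omega)$ and $0\le g\in H^{1/2}(\Gamma)$, let $(u_1^*,u_2^*,\lambda^*)$ be the weak solution of
$$-\mu_1\Delta u_1-\lambda=f_1,\quad-\mu_2\Delta u_2+\lambda=f_2\ \text{ in }\Omega,\qquad u_1=g,\quad u_2=0\ \text{ on }\Gamma,\tag{2.1}$$
$$u_1-u_2\ge0,\qquad\lambda\ge0,\qquad(u_1-u_2)\lambda=0\ \text{ in }\Omega.\tag{2.2}$$
The regularized solution $(u_{1\gamma},u_{2\gamma},\lambda_\gamma)$ satisfies (2.1) and
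$$\lambda=\max\big(0,\bar\lambda-\gamma(u_1-u_2)\big),\tag{2.3}$$
where $\bar\lambda$ is a given shift. Its error is
$$E(\gamma):=\|u_1^*-u_{1\gamma}\|_2+\|u_2^*-u_{2\gamma}\|_2 .$$

The Lewy–Stampacchia inequality [15] gives $\lambda^*\in L^p(\Omega)$, so $u_1^*$ and $u_2^*$ are continuous in $\Omega$. The contact zone is $Z:=\{x\in\Omega:u_1^*(x)=u_2^*(x)\}$. We consider the following condition.

**(H)** Every connected component of $Z\cup\Gamma$ has diameter at least $\ell>0$.

It holds, for instance, if $Z$ is connected and has more than one point. It requires no smoothness of the free boundary.

For a univalent function $\varphi$ on the unit disc $\mathbb D$, set
$$\beta_\varphi(t):=\limsup_{\rho\uparrow1}\frac{\log\int_0^{2\pi}|\varphi'(\rho e^{i\theta})|^t\,d\theta}{\log\frac1{1-\rho}},\qquad\mathcal B(t):=\sup_{\varphi\text{ bounded}}\beta_\varphi(t).$$
The function $\mathcal B$ is convex, and $0\le\mathcal B(-t)\le t$ for $t\ge0$ [16, Chap. 8]. Hence $t\mapsto\mathcal B(-t)$ is continuous and nondecreasing on $[0,\infty)$. We define $s\in(0,r-1]$ and $\alpha(p)\in(0,1)$ by
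$$1+s+\mathcal B(-s)=r,\qquad\alpha(p):=\frac{2+s}{2r}.\tag{2.4}$$

**Theorem 2.1**

(i) *Suppose that (H) holds and $\bar\lambda\in L^\infty(\Omega)$. For every $\varepsilon>0$ and $\gamma\ge1$,*
$$E(\gamma)\le C\gamma^{-\alpha(p)+\varepsilon}\big(\|f_1\|_p+\|f_2\|_p+\|\bar\lambda\|_\infty\big),$$
*where $C$ depends only on $\Omega,\mu_1,\mu_2,p,\ell,\varepsilon$.*

(ii) *There is $f_1\in L^p(\Omega)$ such that, with $f_2=0$ and $g=0$, the sets $Z$ and $Z\cup\Gamma$ are connected, $\lambda^*\ge1$ a.e. on $Z$, and*
$$\limsup_{\gamma\to\infty}\gamma^{\alpha(p)+\varepsilon}E(\gamma)=\infty$$
*for every $\varepsilon>0$ and every $\bar\lambda\in L^\infty(\Omega)$.*

As $p$ varies, $s$ takes every positive value. Knowing the best convergence exponents is therefore equivalent to knowing $\mathcal B$ on the negative axis. In particular, $\alpha(4/3)=1/2$ if and only if $\mathcal B(-2)=1$, which is Brennan's conjecture. This identity was proved in [9], and Binder, Ivrii, Prause and Smirnov [10] proved
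$$\mathcal B(t)\le t^2/4\qquad\text{for }|t|\le2.\tag{2.5}$$
We use (2.5) only in the next statement.

**Corollary 2.2** *For $1<p\le4/3$ we have $\alpha(p)=5/4-1/p$. For $p>4/3$,*
$$\sqrt{1-\frac1p}\le\alpha(p)<1-\frac1{2p}.$$

The number $1-1/(2p)$ is what (2.4) gives when $\mathcal B$ is replaced by the zero spectrum of a smooth curve. We do not decide whether $\varepsilon=0$ is allowed in Theorem 2.1(i).

Condition (H) cannot be omitted.

**Theorem 2.3** *Let $\bar\lambda=0$. Let $\mathcal E_p(\gamma)$ be the supremum of $E(\gamma)$ over all $g\ge0$ and all loads with $\|f_1\|_p+\|f_2\|_p\le1$. There are $c,C>0$ such that, for all sufficiently large $\gamma$,*
$$c\,\gamma^{-1+1/p}(\log\gamma)^{-1/p}\le\mathcal E_p(\gamma)\le C\gamma^{-1+1/p}(\log\gamma)^{-1/p}.$$

For zero shift, both lower bounds pass to the iterates of the algorithms in [3] (Proposition 3.2). Theorem 2.1(i) does not extend to arbitrary $L^2$ shifts (Remark 6.2).

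## 3 Equivalent reformulations

Put
$$m=\frac1{\mu_1}+\frac1{\mu_2},\quad f=\frac{f_1}{\mu_1}-\frac{f_2}{\mu_2},\quad\xi=m\lambda^*,\quad\kappa=m\gamma,\quad\delta=\kappa^{-1/2}.$$
The gaps $w=u_1^*-u_2^*$ and $w_\gamma=u_{1\gamma}-u_{2\gamma}$ equal $g$ on $\Gamma$ and satisfy
$$-\Delta w=f+\xi,\qquad-\Delta w_\gamma=f+(m\bar\lambda-\kappa w_\gamma)^+.\tag{3.1}$$
The combination $\mu_1u_1+\mu_2u_2$ is determined by (2.1) alone. Consequently,
$$E(\gamma)=\|e\|_2,\qquad e:=w-w_\gamma .$$

The second equation in (3.1) obeys the comparison principle. Adding $\pm\|\bar\lambda\|_\infty/\gamma$ to its solution for zero shift gives a supersolution and a subsolution for the shift $\bar\lambda$. Thus a bounded shift changes $w_\gamma$ by at most $\|\bar\lambda\|_\infty/\gamma$. Since $\alpha(p)<1$, it suffices to prove Theorem 2.1 for $\bar\lambda=0$. We assume this from now on, except in Remark 6.2. Then
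$$-\Delta e+\kappa(e-w)^+=\xi,\qquad e\in H_0^1(\Omega).\tag{3.2}$$
By comparison, $e\ge0$, and $e$ is nondecreasing in both $w$ and $\xi$. It is positively homogeneous in the pair $(w,\xi)$. It is continuous on $\overline\Omega$, because $\Delta e\in L^p(\Omega)$.

Call $(w,\xi)$ *admissible* if
$$w\in H_0^1(\Omega),\qquad\Delta w,\ \xi\in L^p(\Omega),\qquad w\ge0,\quad\xi\ge0,\quad w\xi=0.$$
Every admissible pair arises from (2.1)–(2.2), with
$$f_1=-\mu_1(\Delta w+\xi),\qquad f_2=0,\qquad g=0.\tag{3.3}$$

Partition the plane into half-open squares $Q$ of side $\delta$. Set $a_Q=\sup_{Q\cap Z}e$, with $a_Q=0$ if $Q\cap Z=\emptyset$. Let $a$ be the function equal to $a_Q$ on $Q$, and put $\|a\|=(\sum_Qa_Q^p)^{1/p}$. Let $X$ be planar Brownian motion and $\tau\ge0$ its first entrance time into $K:=Z\cup\Gamma$.

**Lemma 3.1** *We have*
$$\|a\|\le C\delta^{2/r}\|f\|_p,\qquad e(x)\le\mathbb E_x\,a(X_\tau)\quad(x\in\Omega).$$

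*Proof* Extend $f$ by zero, and let $v\in W^{2,p}(\mathbb R^2)$ solve $-\Delta v+\kappa v=f^-$. Then $v\ge0$, and $-v$ is a subsolution of the equation for $w_\gamma$. Hence $e=-w_\gamma\le v$ on $Z$. The $L^p$ resolvent estimate and the scaled Sobolev inequality give
$$\|v\|_p+\delta^2\|D^2v\|_p\le C\delta^2\|f\|_p,\qquad\sup_Qv^p\le C\delta^{-2}\int_Q\big(v^p+\delta^{2p}|D^2v|^p\big)\,dx .$$
Summing over $Q$ proves the first claim, since $2-2/p=2/r$. By (3.2), $e$ is subharmonic in $\Omega\setminus Z$. Since $e\le a$ on $K$, the second claim follows. □

**Proposition 3.2** *Let $\bar\lambda=0$. Every iterate $(u_1,u_2)$ of Algorithm 1 or 2 of [3] that is computed with a parameter $\gamma'\le\gamma$ satisfies*
$$\|u_1^*-u_1\|_2+\|u_2^*-u_2\|_2\ge E(\gamma).$$

*Proof* Such an iterate solves (2.1) with $\lambda=-\gamma'1_{\mathcal A}v$, where $v=u_1-u_2$ and $\mathcal A$ is the current active set. Its error is $\|w-v\|_2$. Since $\lambda\le\gamma v^-$, comparison gives $v\le w_\gamma$. Hence $w-v\ge e\ge0$. □

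## 4 Harmonic measure estimates

For $t>0$ and $\varphi$ univalent in $\mathbb D$, define
$$I_t(\varphi):=\int_{1/2<|z|<1}(1-|z|)^{r-2-t}|\varphi'(z)|^{-t}\,dA(z).$$
If $t<s$, then $\mathcal B(-t)<r-1-t$, so $I_t(\varphi)<\infty$ for every bounded $\varphi$. Conversely, integral means increase with the radius, so $I_t(\varphi)<\infty$ implies $\beta_\varphi(-t)\le r-1-t$. Therefore,
$$\text{for each }t>s\text{ there is a bounded univalent }\varphi\text{ with }I_t(\varphi)=\infty.\tag{4.1}$$

We need a bound that is uniform over the class $\mathcal S$ of univalent functions with $\varphi(0)=0$ and $\varphi'(0)=1$. The equality of the spectra of $\mathcal S$ and of bounded maps at negative exponents is due to Makarov [11]. We prove the uniform version directly.

**Lemma 4.1** *If $0<t<s$, then $\sup_{\varphi\in\mathcal S}I_t(\varphi)<\infty$.*

*Proof* The univalent maps $\mathbb D\to\mathbb D$, with locally uniform convergence, form a locally compact metrizable space by the theorems of Montel and Hurwitz. On this space $I_t$ is finite and lower semicontinuous. By Baire's theorem, it is bounded on a nonempty open set $V$.

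The set $V$ contains a dilation $F_0(z)=F(\theta z)$ with $F\in V$ and $\theta<1$. If $\varepsilon$ is small and $\psi$ is univalent with $\sup_{\mathbb D}|\psi(z)-z|\le\varepsilon$, then $F_0\circ\psi\in V$ and $|(F_0\circ\psi)'|\le C|\psi'|$. Thus
$$I_t(\psi)\le C\quad\text{for all such }\psi.\tag{4.2}$$

Let $M(y)=(y-i)/(y+i)$, so that $|M'|\le8$ for $\operatorname{Im}y>-1/2$. Fix $0<\eta<\min(1/12,\varepsilon/48)$. The function
$$P(\zeta)=M\big(\eta(\zeta+1/\zeta)\big)$$
maps the lower half of $\mathbb D$ conformally onto $\mathbb D$.

For $\varphi\in\mathcal S$ we have $|\varphi(\zeta)|\ge|\zeta|/4$. The maximum principle gives $|1/\varphi(\zeta)-1/\zeta|\le5$, and hence $|1/\varphi(\zeta)-(\zeta+1/\zeta)|\le6$. It follows that
$$\psi(P(\zeta)):=M\big(\eta/\varphi(\zeta)\big)$$
defines a univalent function on $\mathbb D$ with $|\psi(z)-z|\le48\eta<\varepsilon$.

The map $P$ extends conformally across the open lower semicircle and sends it into the unit circle. Consider
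$$\Pi=\{\rho_0<|\zeta|<1,\ |\arg\zeta+\pi/2|\le\pi/4\},$$
with $\rho_0$ fixed and close to $1$. On $\Pi$ we have
$$|P|>\tfrac12,\qquad|P'|\asymp1,\qquad1-|P(\zeta)|\asymp1-|\zeta|,\qquad|\psi'(P(\zeta))|\le C|\varphi'(\zeta)|,$$
with constants independent of $\varphi$. By (4.2), the contribution of $\Pi$ to $I_t(\varphi)$ is uniformly bounded. Rotations of $\varphi$ handle the rest of the annulus $\rho_0<|\zeta|<1$. The distortion theorem handles $|\zeta|\le\rho_0$. □

Let $D$ be a bounded simply connected domain, let $y\in D$, and let $\varphi:\mathbb D\to D$ be conformal with $\varphi(0)=y$. Put
$$d(x)=\operatorname{dist}(x,\mathbb C\setminus D),\qquad G(x)=-\log|\varphi^{-1}(x)|.$$
Koebe's theorem gives $d(\varphi(z))\asymp(1-|z|)|\varphi'(z)|$. A change of variables yields
$$\int_{\{x\in D:\,G<\log2\}}G^rd^{-2-t}\,dx\asymp I_t(\varphi),\tag{4.3}$$
with constants depending only on $r$ and $t$. Also $|\varphi'(0)|\ge d(y)$, and the distortion theorem gives $d\ge d(y)/36$ on $\{G\ge\log2\}$.

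**Lemma 4.2** *Let $0<t<s$ and $\delta\le\rho\le d(y)$. The harmonic measure $\omega$ of $D$ with pole $y$ satisfies*
$$\sum_Q\omega(Q)^r\le C(\delta/\rho)^t,$$
*where $C$ depends only on $r$ and $t$.*

*Proof* The sum is at most $1$, so we may assume $\rho>200\delta$. Extend $G$ by zero. Away from $y$, we have $\Delta G=2\pi\omega$.

If $Q$ meets $\partial D$, test this identity with a cutoff that equals $1$ on $Q$ and is supported in the concentric square $2Q$ of side $2\delta$. We obtain $\omega(Q)\le C\delta^{-2}\int_{2Q}G\,dx$. On $2Q$ we have $d<3\delta<d(y)/36$. Hölder's inequality, (4.3) and Lemma 4.1 now give
$$\sum_Q\omega(Q)^r\le C\delta^{-2}\int_{\{d<3\delta\}}G^r\,dx\le C\delta^tI_t(\varphi)\le C\delta^t|\varphi'(0)|^{-t}\le C(\delta/\rho)^t.\qquad\square$$

*Proof of Corollary 2.2* The map $z+z^2/2$ shows that $\mathcal B(-t)\ge t-1$. For $t\ge2$, the distortion theorem and (2.5) give $\mathcal B(-t)\le\mathcal B(-2)+t-2\le t-1$. Thus $s=r/2$ when $r\ge4$, which proves the first claim. If $r<4$, then $s<2$, and (2.5) gives $r\le(1+s/2)^2$. Hence $\alpha(p)\ge r^{-1/2}$.

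The strict upper bound amounts to $\mathcal B(-s)>0$. This follows from a classical lacunary construction; compare [16, Chap. 8]. Let
$$\varphi'(z)=\exp\Big(-\frac14\sum_{k\ge0}z^{2^k}\Big).$$
Then $(1-|z|^2)|z\varphi''/\varphi'|\le1$, so $\varphi$ is univalent by Becker's criterion. It is bounded, because $|\varphi'(z)|\le C(1-|z|)^{-1/(4\log2)}$. The Taylor coefficients of $(\varphi')^{-s/2}$ dominate those of $\prod_k(1+\frac s8z^{2^k})$. Parseval's identity at the radii $1-2^{-n}$ gives $\beta_\varphi(-s)\ge\log_2(1+s^2/64)>0$. □

## 5 Upper bounds

*Proof of Theorem 2.1(i)* Fix $0<t<s$. By Lemma 3.1 we may assume that $\delta$ is small. We classify Brownian paths by their largest distance from $K$.

*Step 1: Paths that stay near $K$.* Suppose $\operatorname{dist}(x,K)\le\rho\le\ell/10$. By (H), a connected subset of $K$ crosses the annulus $\{\rho<|\cdot-x|<3\rho\}$. With an absolute probability $c_0>0$, the path from $x$ makes a loop around this annulus before leaving $B_{3\rho}(x)$, and so hits $K$.

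By the strong Markov property, the probability that the path reaches distance $R$ from its starting point by time $\tau$, while staying within distance $\rho$ of $K$, is at most
$$(1-c_0)^{\lfloor R/(3\rho)\rfloor}.\tag{5.1}$$
Choose $\Lambda=C_0\log(1/\delta)$, with $C_0$ so large that $(1-c_0)^{\lfloor\Lambda/6\rfloor}\le\delta$. Put $\rho_j=2^j\delta$ and $R_j=\Lambda\rho_j$. Let $J$ be the largest index with $R_J\le\ell/10$. Then $1\le J\le C\log(1/\delta)$ and $R_J>\ell/20$.

*Step 2: A local estimate.* Define
$$A_R(x)=\Big(\sum_{Q\cap B_R(x)\ne\emptyset}a_Q^p\Big)^{1/p}.$$
Let $j\le J$, and let $y\in\Omega$ satisfy $\operatorname{dist}(y,K)\ge\rho_j$. By (H), the union of $K$ with the complement of $B_{2R_j}(y)$ in the Riemann sphere is connected. Therefore the component of $B_{2R_j}(y)\setminus K$ that contains $y$ is simply connected. Lemma 4.2 for this component and Hölder's inequality give
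$$\mathbb E_y\big[a(X_\tau);\ X_{[0,\tau]}\subset B_{2R_j}(y)\big]\le C(\delta/\rho_j)^{t/r}A_{2R_j}(y).\tag{5.2}$$

*Step 3: Small and intermediate distances.* Let $H$ be the maximum of $\operatorname{dist}(X,K)$ on $[0,\tau]$. Write
$$\mathbb E_xa(X_\tau)=\sum_{j=0}^Je_j(x).$$
Here $e_0$ is the contribution of $\{H<\rho_1\}$ and $e_J$ is that of $\{H\ge\rho_J\}$. For $0<j<J$, $e_j$ is the contribution of $\{\rho_j\le H<\rho_{j+1}\}$.

Let $j<J$. By (5.1), the paths counted in $e_j(x)$ that leave $B_{R_j}(x)$ by time $\tau$ have probability at most $\delta$. If $j>0$, stop each of the other paths when its distance from $K$ is first at least $\rho_j$, say at $y$. Then $y\in B_{R_j}(x)$, and the rest of the path lies in $B_{2R_j}(y)$. Hence (5.2) gives
$$e_j(x)\le C(\delta/\rho_j)^{t/r}A_{3R_j}(x)+\delta\|a\|.\tag{5.3}$$
This also holds for $j=0$, because $a\le A_{R_0}(x)$ on $B_{R_0}(x)$.

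For $R\ge\delta$ we have $A_R\le\|a\|$ and $\int A_R^p\,dx\le CR^2\|a\|^p$. With $q=\max(2,p)$, it follows that
$$\|A_R\|_{L^2(\Omega)}\le CR^{2/q}\|a\|.$$
Since $t/r<1/p\le2/q$ and $R_j\le\ell$, (5.3) implies
$$\|e_j\|_2\le C(\Lambda\delta)^{t/r}\|a\|.\tag{5.4}$$

*Step 4: Large distances.* Write $\rho=\rho_J$ and $R=R_J$. Let $T_0$ be the first time at which $\operatorname{dist}(X,K)\ge\rho$. Let $S_n$ be the first time after $T_n$ at which $|X-X_{T_n}|=R$. Let $T_{n+1}$ be the first time from $S_n$ on at which $\operatorname{dist}(X,K)\ge\rho$.

On $\{T_n<\tau\}$, the interval $[T_n,S_n]$ has conditional mean length $R^2/2$. These intervals do not overlap, and they precede the exit from the disc of radius $\operatorname{diam}\Omega+R$ about $x$. Therefore
$$\sum_n\mathbb P_x(T_n<\tau)\le(\operatorname{diam}\Omega+R)^2/R^2\le C .$$

On $\{H\ge\rho\}$ there is a last $n$ with $T_n<\tau$. For this $n$ there are two possibilities. Either the path stays in $B_{2R}(X_{T_n})$ during $[T_n,\tau]$, or it travels a distance $R$ between $S_n$ and $\tau$ while staying within distance $\rho$ of $K$. Apply (5.2) at time $T_n$ in the first case, and (5.1) at time $S_n$ in the second. This gives
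$$e_J(x)\le\sum_n\mathbb P_x(T_n<\tau)\big(C(\delta/\rho)^{t/r}+\delta\big)\|a\|.$$
Since $\delta/\rho\le C\Lambda\delta$, (5.4) holds for $j=J$ as well.

Summing (5.4) and using Lemma 3.1, we obtain
$$\|e\|_2\le C\big(\log(1/\delta)\big)^2\delta^{(2+t)/r}\|f\|_p .$$
Now take $t$ sufficiently close to $s$ and recall that $\delta=(m\gamma)^{-1/2}$. □

*Proof of the upper bound in Theorem 2.3* Let $\delta\le1/2$, $L=\log(1/\delta)$ and $R=1+\operatorname{diam}\Omega$. For a square $Q$ that meets $\Omega$ and has centre $x_Q$, put
$$h_Q(x)=\frac{\log(R/|x-x_Q|)}{\log(R/\delta)}.$$
This function is superharmonic, nonnegative on $\overline\Omega$ and at least $1$ on $Q$. Moreover, $\|h_Q\|_2\le C/L$. For $\theta>0$, the inequality
$$e\le\theta+\sum_{a_Q>\theta}a_Qh_Q$$
holds on $K$. It extends to $\Omega$, because $e$ is subharmonic in $\Omega\setminus Z$. Hence
$$\|e\|_2\le C\theta+CL^{-1}\theta^{1-p}\|a\|^p.$$
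Minimizing over $\theta$ gives $\|e\|_2\le CL^{-1/p}\|a\|$, and Lemma 3.1 completes the proof. □

## 6 Examples and lower bounds

We first let the membranes separate over a region whose conformal map is nearly extremal for $\mathcal B$. The contact force is placed in a thin layer along the edge of this region.

**Proposition 6.1** *Let $B\subset\Omega$ be a closed disc, let $t>s$ and let $T>0$. There are $\kappa\ge T$ and an admissible pair $(w,\xi)$, supported in the interior of $B$, such that $B\cap\{w=0\}$ is connected and the solution of (3.2) satisfies*
$$\|\Delta w\|_p+\|\xi\|_p\le1,\qquad\|e\|_2\ge T\kappa^{-(2+t)/(2r)}.$$

*Proof* *Step 1: Choice of scales.* Fix $t'\in(s,t)$. By (4.1), there is a bounded univalent $\varphi$ with $I_{t'}(\varphi)=\infty$. After a similarity, the closure of $D=\varphi(\mathbb D)$ lies in the interior of $B$. With $y$, $d$ and $G$ as in Sect. 4, put
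$$D_h=\{x\in D:d(x)<h\},\qquad N(h)=\int_{D_h}G^r\,dx .$$
The quotient $N(h)/h^{2+t}$ is unbounded along $h=4^{-k}$. Otherwise, summation over the layers $D_{4h}\setminus D_h$ and (4.3) would give $I_{t'}(\varphi)<\infty$. Passing to its record values, we obtain a sequence $h\to0$ along which
$$N(h)/h^{2+t}\to\infty,\qquad N(4h)\le4^{2+t}N(h).\tag{6.1}$$
Below, $h$ is a small member of this sequence, and constants do not depend on $h$.

*Step 2: The contact force.* Set
$$\xi=N(h)^{-1/p}G^{r-1}1_{D_h}.$$
This function is bounded, $\|\xi\|_p=1$, and $\int G\xi\,dx=N(h)^{1/r}$. Let $v\in H_0^1(D)$ solve $-\Delta v=\xi$. It is bounded and positive in $D$.

Hardy's inequality for simply connected planar domains [17] states that
$$\int_Du^2d^{-2}\,dx\le16\int_D|\nabla u|^2\,dx\qquad(u\in H_0^1(D)).$$
Apply it to $u=(v+\sigma)^{p/2}-\sigma^{p/2}$, and test the equation for $v$ with $(v+\sigma)^{p-1}-\sigma^{p-1}$. Letting $\sigma\downarrow0$ gives
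$$\int_{D_{4h}}v^p\,dx\le Ch^2\int_{D_h}\xi v^{p-1}\,dx.$$
By Hölder's inequality,
$$\|v\|_{L^p(D_{4h})}\le Ch^2.\tag{6.2}$$
Interior $L^p$ estimates on discs of radius $h/2$ then give
$$\|\nabla v\|_{L^p(\{h\le d\le3h\})}\le Ch.\tag{6.3}$$

*Step 3: The gap.* Choose a smooth $\eta:\mathbb R^2\to[0,1]$ with
$$\{\eta>0\}=\{d>h\},\qquad\eta=1\text{ on }\{d\ge3h\},\qquad h|\nabla\eta|+h^2|D^2\eta|\le C.$$
For example, take $\eta=\eta_0+(1-\eta_0)\eta_1$. Here $\eta_0$ is a mollification of $1_{\{d>2h\}}$ at radius $h$, and $\eta_1\ge0$ is a smooth function with $C^2$ norm at most $1$ that is positive exactly on $\{d>h\}$.

Put $w=\eta v$, extended by zero. Since $\eta\xi=0$, we have $w\xi=0$ and
$$\Delta w=2\nabla\eta\cdot\nabla v+v\Delta\eta.$$
By (6.2) and (6.3), $\|\Delta w\|_p\le C$. Thus $(w,\xi)$ is admissible.

The zero set of $w$ in the plane is the closed $h$-neighbourhood of the connected set $\mathbb C\setminus D$, so it is connected. Its image under the radial retraction onto $B$ is $B\cap\{w=0\}$, which is therefore connected too.

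*Step 4: The error.* Let $\tilde e\in H_0^1(D)$ solve $-\Delta\tilde e+\kappa(\tilde e-w)^+=\xi$ in $D$. Comparison gives $0\le\tilde e\le e$ and $\tilde e\le v$. In particular,
$$(\tilde e-w)^+\le(1-\eta)v\le v1_{D_{4h}}.$$
The Green representation at $y$, (6.2) and (6.1) yield
$$2\pi\tilde e(y)\ge N(h)^{1/r}-\kappa N(4h)^{1/r}\|v\|_{L^p(D_{4h})}\ge(1-C_1\kappa h^2)N(h)^{1/r}.$$

Take $\kappa=(2C_1h^2)^{-1}$. For small $h$, the function $\tilde e$ is harmonic in the fixed disc $B_{d(y)/2}(y)$. By the mean value property,
$$\|e\|_2\ge c\,\tilde e(y)\ge c'\Big(\frac{N(h)}{h^{2+t}}\Big)^{1/r}\kappa^{-(2+t)/(2r)}.$$
Divide $(w,\xi)$ by a constant independent of $h$ to obtain the required normalization. The claim follows from (6.1) when $h$ is small enough. □

*Proof of Theorem 2.1(ii)* Fix a closed disc $B^*\subset\Omega$. Choose pairwise disjoint closed discs $B^{(n)}$ in its interior, with centres on one diameter, and choose $t_n\downarrow s$. By Proposition 6.1 and homogeneity, there are admissible pairs $(w_n,\xi_n)$ supported in the interior of $B^{(n)}$, and parameters $\kappa_n\ge n$, such that
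$$\|\Delta w_n\|_p+\|\xi_n\|_p\le2^{-n}$$
and the corresponding error at $\kappa_n$ has $L^2$ norm at least $\kappa_n^{-(2+t_n)/(2r)}$.

Set
$$w=\sum_nw_n,\qquad Z=\{x\in\Omega:w(x)=0\},\qquad\xi=m1_Z+\sum_n\xi_n .$$
This pair is admissible, and we define the data by (3.3). Then $\lambda^*=\xi/m\ge1$ on $Z$.

The complement in $\Omega$ of the interiors of the $B^{(n)}$ is connected. Indeed, each of its points in $B^*$ can be joined to $\partial B^*$ by moving perpendicularly away from the chosen diameter. Each set $Z\cap B^{(n)}$ is connected and contains $\partial B^{(n)}$. Hence $Z$ is connected. So is $Z\cup\Gamma$, since $\Gamma\subset\overline Z$.

Finally, $w\ge w_n$ and $\xi\ge\xi_n$. Monotonicity in (3.2) gives
$$E(\kappa_n/m)\ge\kappa_n^{-(2+t_n)/(2r)}.$$
The exponents $(2+t_n)/(2r)$ tend to $\alpha(p)$, which proves the assertion. □

The second example has about $\log\gamma$ islands of contact. Their total capacity is of order one, as in the critical scaling of Cioranescu and Murat [18].

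*Proof of the lower bound in Theorem 2.3* Let $\delta$ be small and $n=\lfloor\log(1/\delta)\rfloor$. Place equally spaced points $x_1,\dots,x_n$ along a fixed closed segment in $\Omega$. The discs $B_{4\delta}(x_i)$ are disjoint and lie in $\Omega$. Let $V\in H_0^1(\Omega)$ solve
$$-\Delta V=\frac1{n\pi\delta^2}\sum_i1_{B_\delta(x_i)}.$$
For any $x$, the $k$th nearest of the points $x_i$ is at distance at least $c(k-1)/n$. The logarithmic bound for the Green function gives
$$0\le V\le C+\frac Cn\Big(\log\frac1\delta+\sum_{k=1}^n\log\frac nk\Big)\le M,$$
with $M$ independent of $\delta$. Interior estimates give $|\nabla V|\le C/\delta$ on each $B_{3\delta}(x_i)$. Testing with a fixed cutoff equal to $1$ near the segment gives $\|V\|_2\ge c$.

Put $P(y)=M\big((9-|y|^2)^+\big)^{12}$. For $1\le|y|\le3$,
$$\Delta P=48M(9-|y|^2)^{10}(12|y|^2-9)\ge2P,$$
and $P\ge M$ for $|y|\le2$. Choose a smooth cutoff $0\le\chi_0\le1$ that equals $1$ on $B_1(0)$ and is supported in $B_2(0)$. Define
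$$v(x)=V(x)+\sum_iP\Big(\frac{x-x_i}\delta\Big),\qquad\chi(x)=\sum_i\chi_0\Big(\frac{x-x_i}\delta\Big),$$
$$w=(1-\chi)v,\qquad\xi=(-\Delta v+\kappa\chi v)^+ .$$

The inequalities for $P$ show that $\xi=0$ outside the discs $B_\delta(x_i)$, while $w=0$ inside them. Both $\xi$ and $|\Delta w|$ are at most $C\delta^{-2}$ and vanish outside the discs $B_{3\delta}(x_i)$. Thus $(w,\xi)$ is admissible, and
$$\|\Delta w\|_p+\|\xi\|_p\le C\delta^{-2/r}n^{1/p}.$$
Since $(v-w)^+=\chi v$, the function $v$ is a subsolution of (3.2). Hence $\|e\|_2\ge\|V\|_2\ge c$. Normalizing the load (3.3), we obtain $\mathcal E_p(\gamma)\ge c\,\delta^{2/r}n^{-1/p}$, as required. □

**Remark 6.2** Theorem 3.1 of [3] allows every shift in $L^2(\Omega)$. In this class no order above $1/2$ is valid, even when $Z=\Omega$.

To see this, assume $0\in\Omega$ and take $f_1=f_2=0$, $g=0$ and $\bar\lambda(x)=|\operatorname{Re}x|^{-b}$, with $0<b<1/2$. Let $S=\Omega\cap\{|\operatorname{Re}x|<\theta/\kappa\}$, and let $v\in H_0^1(\Omega)$ solve $-\Delta v=1_S$. For a small fixed $\theta\in(0,1)$, a one-dimensional barrier gives $v\le1/\kappa$. Testing with a fixed cutoff gives $\|v\|_2\ge c/\kappa$ for large $\kappa$. Since $\bar\lambda\ge\kappa^b$ on $S$, the function $\frac m2\kappa^bv$ is a subsolution of the second equation in (3.1). As $w=0$, we obtain $E(\gamma)\ge c\gamma^{b-1}$ for large $\gamma$, and $b$ may be arbitrarily close to $1/2$.
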